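# GENERATING FROM STREAMING ATTENTION: SPACE BOUNDS AND THE GEOMETRY OF FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the order of the memory that an attention cache needs to preserve the *law of generated text*. We fix a one-layer generator on a finite grid, with a smooth positive readout, a fixed first token, and token frequencies that converge to a linearly stable limit. The law of $T$ tokens must be reproduced within a fixed total variation distance $\delta\in(0,1)$. Retained bits, including any clock, are charged; weights and arithmetic are not. The answer depends on the linearized feedback operator $J$. If $J=0$, constant memory suffices. Otherwise deterministic memory is $\Theta(\ln T)$. For $J\ne0$, randomized memory is $\Theta(\ln\ln T)$ when $J$ is self-adjoint in the Fisher metric with spectrum in $[0,1/2]$, and $\Theta(\ln T)$ in all other cases. When $0<\|J\|\le1/2$, deterministic memory is $\Theta(\operatorname{rank}(J)\ln T)$ and randomized memory is $O((1+\|J\|_*)\ln T)$, with absolute constants as $T\to\infty$, where $\|\cdot\|_*$ is the nuclear norm. In particular, every grid with $M$ legal keys has a generator that needs $\Theta(M\ln T)$ bits deterministically and at most $(3+o(1))\log_2T$ bits with randomness.

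## 1 INTRODUCTION

How much must a cache remember if only the generated text is observed? Streaming attention is usually judged by the accuracy of each answer (Kochetkova et al., 2025; Chen et al., 2026). On a fixed grid with $M$ keys, Anonymous (2027) proves that polynomially small error costs $\Theta(M\ln T)$ bits, with or without randomness or feedback. That guarantee compares answers on one realized stream and explicitly sets aside comparison with an exact generative run. We make that comparison, in distribution. Very accurate answers suffice to preserve the law of the text, but they can be much more expensive than necessary.

**Invented fluctuations can replace remembered ones.** In a generator, chance fluctuations of past token frequencies bias future tokens. A cache can instead draw a private, slowly varying bias. An observer who sees only tokens must infer this bias from past frequencies. We choose its dynamics so that the observer's inference reproduces the feedback of exact attention. In the most favorable case, the cache ignores every key and value after a prefix of constant length.

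**A classification by sign and symmetry.** An independent hidden bias can only add fluctuations. We prove a corresponding limit for every source with $o(\ln T)$ bits: if its output looks like a fixed Markov chain on short blocks, its long sums cannot be more concentrated than those of that chain. Negative or asymmetric feedback, however weak, makes some long sum more concentrated. Feedback of strength above $1/2$ carries too much information from past to future. These are the only obstructions to doubly logarithmic memory.

**Randomness can remove the alphabet factor.** For feedback of norm at most $1/2$, the part that cannot be invented can be measured by a few counters that visit its singular directions on a secret schedule. Their number is controlled by the nuclear norm, whereas deterministic caches pay for the rank. For bounded logits, we bound the nuclear norm using only the readout gain and the mixing rate.

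**Scope.** The generator is fixed as $T$ grows. It has one attention layer, no positional encoding, and a single stable limit. We count retained state only. The results concern self-generated text and make no claim about adversarial prompts or practical context lengths.

## 2 MODEL AND MAIN RESULTS

Put $R=\ln T$. Following Anonymous (2027), let $\mathcal K_{d,b}=B_2^d\cap(2^{-b}\mathbb Z)^d$ and $M_{d,b}=|\mathcal K_{d,b}|$. A vocabulary $\Sigma$ consists of at least two distinct triples $a=(k_a,q_a,v_a)$, with $k_a,q_a\in\mathcal K_{d,b}$ and $v_a\in\mathcal K_{d_v,b}$. For a probability vector $x$ on $\Sigma$, set

$$A_a(x)=\frac{\sum_i x_i e^{k_i^\top q_a}v_i}{\sum_i x_i e^{k_i^\top q_a}},\qquad p_x(a,a')=\pi(a'\mid a,A_a(x)).\tag{1}$$

The *readout* $\pi$ is a probability distribution in $a'$. It is strictly positive and $C^2$ in its last argument near the convex hull of the values.

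Fix $\sigma_1$, and let $x_t$ be the empirical distribution of $\sigma_1,\dots,\sigma_t$. The exact generator draws $\sigma_{t+1}\sim p_{x_t}(\sigma_t,\cdot)$. Its token law is $P$. Each step makes one insertion and one query, so this is a causal feedback policy.

**Memory and clock convention.** An $S$-bit cache has at most $2^S$ states and a fixed initial state. On receiving $\sigma_t$, it chooses a new state and an answer $\widehat A_t$ in the convex hull of the values. Its rule may depend on the generator and on $T$, but not on $t$. A randomized cache may use fresh private randomness. The readout then draws $\sigma_{t+1}\sim\pi(\cdot\mid\sigma_t,\widehat A_t)$ using its own coins. If $Q$ is the resulting law of $\sigma_1,\dots,\sigma_T$, we require

$$\operatorname{TV}(P,Q)\le\delta.\tag{2}$$

The optimal sizes are $S_{\rm rand}$ and $S_{\rm det}$. As in Anonymous (2027), the clock is charged. Unlike that paper, we do not charge read-only parameters or work inside a transition.

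**The feedback operator.** Suppose that $x_t$ converges almost surely to a nonrandom $x^*$ that is stationary for $p^*=p_{x^*}$. Relative perturbations of $p^*$ form the Euclidean space

$$\mathcal H=\Big\{f:\Sigma^2\to\mathbb R:\ \sum_{a'}p^*(a,a')f(a,a')=0\ \ \forall a\Big\},$$

with the Fisher inner product $\langle f,g\rangle=\sum_{a,a'}x_a^*p^*(a,a')f(a,a')g(a,a')$. Let $\operatorname{stat}(p)$ denote the stationary law of $p$. Define

$$\mathcal Bf=\frac{d}{d\eta}\Big|_0\operatorname{stat}\big(p^*(1+\eta f)\big),\qquad \mathcal Ay=\frac{d}{d\eta}\Big|_0\ln p_{x^*+\eta y},\qquad J=\mathcal A\mathcal B.\tag{3}$$

Thus a small bias $f$, sustained through the history, induces the bias $Jf$ in the next token. Adjoints and norms refer to $\mathcal H$. We call the generator *stable* if the convergence above holds and every eigenvalue of $J$ has real part below one.

**Theorem 1 (Classification).** *Fix a stable generator and $\delta\in(0,1)$. If $J=0$, both optimal sizes are $O(1)$. If $J\ne0$, then $S_{\rm det}=\Theta(\ln T)$ and*

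$$\boxed{S_{\rm rand}=\begin{cases}\Theta(\ln\ln T),&J=J^\top\text{ and }\operatorname{spec}J\subset[0,1/2],\\ \Theta(\ln T),&\text{otherwise.}\end{cases}}\tag{4}$$

*The constants may depend on the generator and $\delta$.*

**Theorem 2 (Rank versus nuclear norm).** *Fix a stable generator with $0<\|J\|\le1/2$, and fix $\delta\in(0,1)$. Put $r=\operatorname{rank}J$. As $T\to\infty$,*

$$\frac r{32}-o(1)\le\frac{S_{\rm det}}{\log_2T}\le2r+1+o(1),\qquad \frac{S_{\rm rand}}{\log_2T}\le2\big\lceil8\|J\|_*\big\rceil+1+o(1).\tag{5}$$

**Corollary 3 (The full key grid).** *Fix $d\ge1$, $b\ge0$ and $\delta\in(0,1)$. Use all tokens $(k,k,v)$ with $k\in\mathcal K_{d,b}$ and $v=\pm1$, and the readout*

$$\pi(a'\mid a,A)=\frac{1+v_{a'}A/300}{2M_{d,b}}.$$

*As $T\to\infty$, $S_{\rm det}=\Theta(M_{d,b}\ln T)$ with absolute constants, while $S_{\rm rand}\le(3+o(1))\log_2T$.*

## 3 A HIDDEN DRIFT AND ITS FINITE-STATE REALIZATION

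Define $\chi(a,a')\in\mathcal H$ by $\langle\chi(a,a'),f\rangle=f(a,a')$. Put $\chi_t=\chi(\sigma_{t-1},\sigma_t)$ and $Z_t=\sum_{j=2}^t\chi_j$. Under the Markov chain $p^*$, the $\chi_t$ are bounded martingale differences with stationary covariance $I$. Appendix A shows that

$$p_{x_t}/p^*=1+\widehat u_t+r_t,\qquad \widehat u_t=JZ_t/t,\qquad r_t\in\mathcal H,\quad |r_t|=O(|Z_t/t|^2+1/t).\tag{6}$$

Assume $\|J\|\le1/2$, and write

$$\Pi=(JJ^\top)^{1/2},\qquad D=J-\Pi.$$

The *hidden-drift sampler* generates $t_0$ tokens exactly and draws $U_{t_0}\sim N(JZ_{t_0},t_0\Pi)$. At later times it uses the transition matrix $p^*(1+u_t)$, where $u_t=U_t/t$, and updates

$$U_{t+1}=(I+\Pi/t)U_t+D\chi_{t+1}+(\Pi-\Pi^2)^{1/2}g_{t+1}.\tag{7}$$

The $g_t$ are independent standard Gaussians. At any step with $|u_t|>t^{-1/2}\ln^3t$, it uses the matrix $p^*$ instead. Call a drift path *regular* if

$$|u_t|\le\frac{\ln^3t}{\sqrt t},\qquad |u_{t'}-u_t|\le\frac{\sqrt{t'-t}\,\ln^3t}{t}\qquad(t_0\le t\le t'\le\min\{2t,T\}).\tag{8}$$

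**Lemma 4 (Hidden drift).** *For a stable generator with $\|J\|\le1/2$, the sampler's token law is within $o(1)$ of $P$ in total variation, and its drift is regular with probability $1-o(1)$. Both limits hold as $t_0\to\infty$, uniformly in $T$.*

The reason is an exact Kalman identity. If each $\chi_{t+1}$ were a unit-variance Gaussian observation of $u_t$, the posterior of $u_t$ would be $N(\widehat u_t,\Pi/t)$ at every time. Its mean is the bias required by (6). Appendix B transfers this identity to discrete tokens over the whole horizon.

**From real drift to finite memory.** It is enough to store $U_t/\sqrt t$ to inverse-polylogarithmic precision and refresh it polylogarithmically often. If $J$ is self-adjoint and positive semidefinite, then $D=0$, so (7) does not use the tokens. An approximate counter can schedule the refreshes. Otherwise we estimate the sums of $D\chi_t$ by sampling singular directions of $J$. With $\lceil8\|J\|_*\rceil$ counters, the sampling covariance is at most $\Pi/2\preceq\Pi-\Pi^2$. It can therefore replace part of the noise that (7) needs anyway. Appendix C gives both constructions.

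## 4 WHY THE SIGN AND SYMMETRY OF FEEDBACK MATTER

Let $W_t$ consist of $\sigma_t$ and the cache state just before reading it. Under $Q$, this is a Markov chain on at most $e^s$ states, where $s=S\ln2+\ln|\Sigma|$.

Condition (2) permits a large global error. Lemma 8 nevertheless finds *matched windows*: intervals $(n,n']$ with $n\ge\sqrt T$ on which, given a suitable typical prefix, the two token laws differ by $o(1)$. Typicality and the exponent $\alpha$ below are defined in Appendix A.3. Any $\alpha\in(0,1/2)$ is allowed when $\|J\|\le1/2$.

**Lemma 5 (Small memory cannot suppress fluctuations).** *Work under $Q$, conditioned on the prefix of a matched window $(n,4n]$.*

*(i) If $s=o(\ln n)$, then every step function $f:[1,2]\to\mathcal H$ satisfies*

$$\limsup\Big|\mathbb E\exp\Big(\frac{\mathrm i}{\sqrt n}\sum_{n<t\le2n}\langle f(t/n),\chi_t\rangle\Big)\Big|\le\exp\Big(-\frac12\int_1^2|f|^2\Big).\tag{9}$$

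*(ii) Suppose that, for every $z$ in an $r$-dimensional subspace, $\exp(\mathrm i\langle z,Z_{2n}-Z_n\rangle/\sqrt n)$ differs from a function of $W_{2n}$ by $o(1)$ in probability. Then $s\ge(\alpha/8-o(1))\,r\ln n$.*

The proof distributes the entropy of a state over logarithmically many block lengths. At one length, the states at the ends of a block reveal little about its interior. Given these states, the blocks are independent and keep their variance.

The exact generator violates (9) unless $J$ is self-adjoint and positive semidefinite. A deterministic cache satisfies the hypothesis of (ii) with $r=\operatorname{rank}J$, because its state determines the conditional law of its future. Two further arguments complete Theorem 1. An eigenvalue above $1/2$ forces past and future to agree on one of polynomially many outcomes. Any positive eigenvalue forces the state to carry information about the current time scale. Appendix D proves all four bounds.

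## 5 SCOPE, GAIN, AND EXAMPLES

**Proposition 6 (Dimension-free nuclear norm).** *Suppose that $|\nabla_A\ln\pi|\le\theta$ on the convex hull of the values, and that any two rows of $p^*$ are within total variation distance $\tau<1$. Then*

$$\|J\|_*\le4e^2\theta/(1-\sqrt\tau).$$

Hence the bound $(3+o(1))\log_2T$ holds for every stable generator with $\theta\le(1-\sqrt\tau)/(32e^2)$, whatever its vocabulary and dimension.

**The elephant random walk.** Take zero keys, values $\pm1$, and $\pi(a'\mid a,A)=(1+(2p-1)v_{a'}A)/2$. Each step repeats a uniformly chosen earlier step with probability $p$ and reverses it otherwise (Schütz and Trimper, 2004). Here $J$ is $2p-1$ times a rank-one orthogonal projection. Theorem 1 gives four regimes.

| | $0<p<\frac12$ | $p=\frac12$ | $\frac12<p\le\frac34$ | $\frac34<p<1$ |
|---|---|---|---|---|
| $S_{\rm rand}$ | $\Theta(\ln T)$ | $O(1)$ | $\Theta(\ln\ln T)$ | $\Theta(\ln T)$ |
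| $S_{\rm det}$ | $\Theta(\ln T)$ | $O(1)$ | $\Theta(\ln T)$ | $\Theta(\ln T)$ |

**Tied readouts.** Take zero keys, values that sum to zero and are not all zero, and $\pi(a'\mid a,A)\propto e^{\theta v_{a'}^\top A}$. Randomized memory is $\Theta(\ln\ln T)$ for $0<\theta\le1/2$ and $\Theta(\ln T)$ for $-1<\theta<0$. Appendix E verifies these examples.

**Limits of the statements.** Self-adjointness is restrictive; Theorem 2 gives the saving that does not require it. We do not prove that the nuclear-norm coefficient is optimal. The $o(1)$ terms depend on the vocabulary. The guarantee covers the tokens only, and an observer who also saw the answers could detect the substitution.

## 6 RELATED WORK

**Accurate streaming answers.** Our question and grid model come from Anonymous (2027), whose $\ln\ln T$ saving is for answers of constant accuracy on a fixed alphabet. Its worst-case $\Theta(M\ln T)$ law at polynomial accuracy concerns a different objective from Corollary 3. He and Yu (2026) count retained bits and study accurate attention tracking with a free clock. Wang (2024) proves tight deterministic approximate-counting bounds. These lower bounds use chosen inputs and required answers. Ours must work from the token law of one fixed generator.

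**Generation versus prediction.** It is known that a generator can be smaller than a predictor (Löhr and Ay, 2009). Feng and Meng (2026) relate the memory of recursive models of autoregressive teachers to quantization of next-token laws, and discuss savings from private simulation. Chattopadhyay et al. (2022) prove space lower bounds for sampling. Our contribution is the classification (4) and the separation (5).

**Reinforced processes.** The elephant walk's diffusive transition at $p=3/4$ and its urn description are established (Schütz and Trimper, 2004; Baur and Bertoin, 2016). Appendix A uses standard stochastic approximation for vertex-reinforced walks (Benaïm, 1997). The hidden drift extends the idea of sampling a Pólya urn through its de Finetti parameter. Its analysis uses Gaussian filtering and smoothing (Kalman, 1960; Rauch et al., 1965). The approximate clock is due to Morris (1978) and Csűrös (2009).

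**Information across scales.** Telescoping a state's information over time scales comes from the coin problem (Braverman et al., 2020) and amortized counting (Aden-Ali et al., 2022). A generating state can also carry information about future tokens, so Lemma 5 telescopes in both directions. The window argument follows Kakutani (1948), and the bound above $1/2$ is a common-information argument in the sense of Wyner (1975).

## 7 CONCLUSION

For a fixed stable one-layer generator, linearized feedback determines the order of the retained memory needed to preserve the text distribution. Moderate symmetric reinforcement can be simulated with doubly logarithmic memory. Every other nonzero feedback requires logarithmic memory. When the feedback has norm at most $1/2$, private randomness replaces a cost proportional to its rank by one controlled by its nuclear norm.

## AI USAGE STATEMENT

An AI system developed the proofs and wrote this manuscript. The proofs have not been independently verified, and no experiments are reported.

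## REFERENCES

I. Aden-Ali, Y. Han, J. Nelson, and H. Yu. On the amortized complexity of approximate counting. arXiv:2211.03917, 2022.

Anonymous. Finite-precision streaming attention: Space bounds and the role of randomness. Submission to ICLR, 2027.

E. Baur and J. Bertoin. Elephant random walks and their connection to Pólya-type urns. *Physical Review E*, 94:052134, 2016.

M. Benaïm. Vertex-reinforced random walks and a conjecture of Pemantle. *Annals of Probability*, 25, 1997.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

E. Chattopadhyay, J. Goodman, and D. Zuckerman. The space complexity of sampling. In *ITCS*, 2022.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

M. Csűrös. Approximate counting with a floating-point counter. arXiv:0904.3062, 2009.

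P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

E. Haeusler. On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. *Annals of Probability*, 16, 1988.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

J. He and D. Yu. Finite-horizon observability and streaming complexity of softmax attention. arXiv:2612.10650, 2026.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.

R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82, 1960.

E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. In *NeurIPS*, 2025.

W. Löhr and N. Ay. On the generative nature of prediction. *Advances in Complex Systems*, 12, 2009.

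R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21, 1978.

H. E. Rauch, F. Tung, and C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA Journal*, 3, 1965.

G. M. Schütz and S. Trimper. Elephants can always remember. *Physical Review E*, 70:045101, 2004.

Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

## A PATH ESTIMATES

Throughout Appendices A–D the generator is stable. Positive constants $c,C$ may depend on it.

### A.1 Comparing two token laws

**Lemma 7.** *Let two processes have next-token laws $p_t,p_t'$, bounded below by a positive constant. These may depend on the history and on a common external random variable. If $\sum_t|p_t-p_t'|^2\le\gamma$ except with probability $\gamma'$ under the first process, their total variation distance is at most $\gamma'+C\sqrt\gamma$.*

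*Proof.* Let $\tau$ be the first step at which the sum, including the step about to be taken, exceeds $\gamma$. A hybrid process uses $p_t'$ before $\tau$ and $p_t$ from then on. By the chain rule, the relative entropy of the first process with respect to the hybrid is at most $C\gamma$. Pinsker's inequality bounds their distance by $C\sqrt\gamma$. The hybrid agrees with the second process unless $\tau$ occurs, which has hybrid probability at most $\gamma'+C\sqrt\gamma$. □

### A.2 Linear response

For $g:\Sigma\to\mathbb R$ of $x^*$-mean zero, put

$$\widehat g=\sum_{j\ge0}(p^*)^jg,\qquad f_g(a,a')=\widehat g(a')-(p^*\widehat g)(a)\in\mathcal H.$$

Then $g(a')=f_g(a,a')+(p^*\widehat g)(a)-(p^*\widehat g)(a')$. Average this identity under the stationary chain $p^*(1+\eta f)$ and differentiate at zero. This gives

$$\textstyle\sum_a(\mathcal Bf)_a\,g(a)=\langle f,f_g\rangle.\tag{10}$$

Summing the same identity along a path gives $t(x_t-x^*)=\mathcal BZ_t+O(1)$. Taylor's theorem now proves (6). Moreover, $f_g=0$ implies $g=0$, so $\mathcal B$ maps onto the vectors of sum zero.

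### A.3 Growth and typical prefixes

For a function $g$ on $\Sigma^2$, let $\mu_x(g)$ be its stationary mean under $p_x$. Let $h_x$ be the solution, with stationary mean zero, of

$$h_x(a)-(p_xh_x)(a)=\textstyle\sum_{a'}p_x(a,a')g(a,a')-\mu_x(g).$$

It is Lipschitz in $x$. The variables $g(\sigma_t,\sigma_{t+1})-\mu_{x_t}(g)+h_{x_t}(\sigma_{t+1})-h_{x_t}(\sigma_t)$ are the bounded increments of a $P$-martingale $M^g$. Since $|x_{t+1}-x_t|=O(1/t)$,

$$\sum_{n\le j<t}g(\sigma_j,\sigma_{j+1})=\sum_{n\le j<t}\mu_{x_j}(g)+M_t^g-M_n^g+O(1+\ln(t/n)).\tag{11}$$

By Azuma's inequality and Borel–Cantelli, almost surely, for all large $t$ and all $t'\in[t,2t]$,

$$|M_t^g|\le\sqrt t\ln t,\qquad |M^g_{t'}-M^g_t|\le\sqrt{t'-t}\,\ln t.$$

For $g=\chi$, write $M_t$ for the martingale and $\xi_t$ for its increments. Here $h_{x^*}=0$, so $\xi_{t+1}=\chi_{t+1}+O(|x_t-x^*|)$. The map $\Phi(z)=\mu_{x^*+\mathcal Bz}(\chi)$ is $C^2$ near zero. Since $\chi$ has zero row means and identity covariance under $p^*$, we have $\Phi(z)=Jz+O(|z|^2)$. Stability and (11) give $Z_t/t\to0$. Whenever these ratios are small from time $n$ on,

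$$Z_t=Z_n+\sum_{n\le j<t}\Phi(Z_j/j)+M_t-M_n+O(1+\ln(t/n)).\tag{12}$$

Let $\rho$ be the largest real part of an eigenvalue of $J$, and fix

$$0<\alpha<\min\{1/2,1-\rho\}.$$

Choose $\max\{\rho,1/2\}<\beta'<\beta<1-\alpha$ and an auxiliary inner product in which $\langle Jz,z\rangle\le\beta'|z|^2$. Let $G_t$ be the first two terms on the right of (12). In the auxiliary norm, eventually

$$|G_{t+1}|\le(1+\beta/t)|G_t|+O(t^{-1/2}\ln t).$$

Hence $Z_t=O(t^\beta)=o(t^{1-\alpha})$ almost surely.

If $\|J\|\le1/2$, repeat this estimate in the Fisher norm, with multiplier $1+1/(2t)+O(t^{-1-\alpha})$. It gives $Z_t=O(\sqrt t\ln^2t)$. Put $V_t=\sum_{j=2}^t(\chi_j\chi_j^\top-I)$. Substitution in (11) yields, almost surely and with path-dependent constants,

$$|Z_t|+\|V_t\|=O(\sqrt t\ln^2t),\qquad |Z_{t'}-Z_t|=O(\sqrt{t'-t}\,\ln^2t)\quad(t\le t'\le2t).\tag{13}$$

Let $\mathcal G_n$ be the event that $|Z_t|\le t^{1-\alpha}$ and $|M_t|\le\sqrt t\ln t$ for all $t\ge n$. If $\|J\|\le1/2$, also require $|Z_t|\le\sqrt t\ln^3t$ for these $t$. We have shown that $P(\mathcal G_n)\to1$. A sequence of $n$-prefixes is *typical* if $P(\mathcal G_n\mid\sigma_{\le n})\to1$.

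### A.4 Gaussian behavior on a window

Starting from $\bar z_n=Z_n$ and $X_n=0$, define

$$\bar z_{t+1}=\bar z_t+\Phi(\bar z_t/t),\qquad X_{t+1}=(I+J/t)X_t+\xi_{t+1}.$$

The sequence $\bar z$ depends only on the $n$-prefix. There is $c_0>0$ such that, on $\mathcal G_n$, for large $n$ and $n\le t\le n^{1+c_0}$,

$$|Z_t-\bar z_t-X_t|\le n^{1/2-\alpha/4},\qquad \sum_{n<j\le t}\mathbb E[\xi_j\xi_j^\top\mid\sigma_{<j}]=(t-n)I+O(t^{1-\alpha}).\tag{14}$$

To prove the first estimate, Gronwall's inequality gives $|\bar z_t|\le C(t/n)^Cn^{1-\alpha}$. For small $c_0$, the derivative of $\Phi$ between $Z_t/t$ and $\bar z_t/t$ is therefore $J+O(n^{-\alpha/2})$. Applying Gronwall to (12) gives $|Z_t-\bar z_t|\le C(t/n)^C\sqrt n\ln n$. A further application bounds $|Z_t-\bar z_t-X_t|$ by $C(t/n)^Cn^{1/2-\alpha/2}\ln^2n$. Decrease $c_0$ if necessary.

For the second estimate, the $j$th summand is a fixed function of $\sigma_{j-1}$ with $x^*$-mean $I$, plus $O(j^{-\alpha})$. Now use $x_t-x^*=O(t^{-\alpha})$.

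A martingale array with uniformly vanishing increments, whose predictable covariance converges in probability to a constant, is asymptotically Gaussian (Hall and Heyde, 1980, Corollary 3.1). Thus, given typical prefixes and as $t/n\to u$, the variables $(Z_t-\bar z_t)/\sqrt n$ converge in finite-dimensional distributions to $X(u)$, where

$$dX=JX\,du/u+dB,\qquad X(1)=0,\tag{15}$$

and $B$ is a standard Brownian motion in $\mathcal H$.

## B PROOF OF THE HIDDEN-DRIFT LEMMA

Fix an infinite token path in a set of $P$-probability one on which (13) holds. In this appendix, $o(1)$ refers to $t_0\to\infty$, uniformly in $T$. Unlabeled sums and products run over $t_0\le t<T$.

**A quadratic likelihood.** Put $\ell_t(u)=\langle\chi_{t+1},u\rangle-|u|^2/2$. Uniformly over regular paths,

$$\sum\ln(1+\langle\chi_{t+1},u_t\rangle)=\sum\ell_t(u_t)+o(1).\tag{16}$$

The cubic Taylor remainders are summable by (8). It remains to bound $\sum\langle u_t,(\chi_{t+1}\chi_{t+1}^\top-I)u_t\rangle$. Freeze $u$ on each block $[j^3,(j+1)^3)$. Up to powers of $\ln j$, freezing costs $O(j^2\cdot j^{-3/2}\cdot j^{-2})$ by (8), and the frozen sum is $O(j^{-3}\cdot j^{3/2})$ by (13). Both are summable, which proves (16).

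By (13), $\widehat u$ is regular for large $t_0$, and the remainder in (6) is $O(t^{-1}\ln^4t)$. The series $\sum\langle\chi_{t+1},r_t\rangle$ converges almost surely: its conditional means are $O(|r_t|(|\widehat u_t|+|r_t|))$ and its conditional variances are $O(|r_t|^2)$. We may assume that it converges on our path. Therefore

$$\sum\ln\frac{p_{x_t}(\sigma_t,\sigma_{t+1})}{p^*(\sigma_t,\sigma_{t+1})}=\sum\ell_t(\widehat u_t)+o(1).\tag{17}$$

**The forward Gaussian calculation.** With the tokens fixed, (7) defines a Gaussian law for $(u_t)$. Tilt this law successively by the factors $e^{\ell_t(u_t)}$. Let $\Lambda$ be the total normalizing constant and $\nu$ the final law.

Just before the tilt at time $t$, the variable $u_t$ has law $N(\widehat u_t,\Pi/t)$. This holds initially. If it holds at $t$, tilting gives covariance $\Pi(tI+\Pi)^{-1}$ and mean

$$m_t=\widehat u_t+\Pi(tI+\Pi)^{-1}(\chi_{t+1}-\widehat u_t)=(tI+\Pi)^{-1}(JZ_t+\Pi\chi_{t+1}).$$

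By (7), the mean and covariance of $u_{t+1}$ are then

$$\frac{JZ_t+(\Pi+D)\chi_{t+1}}{t+1}=\widehat u_{t+1},\qquad \frac{(tI+\Pi)\Pi+\Pi-\Pi^2}{(t+1)^2}=\frac{\Pi}{t+1}.$$

This completes the induction. The logarithm of the normalizer at time $t$ is

$$\ell_t(\widehat u_t)+\tfrac12\langle\chi_{t+1}-\widehat u_t,\Pi(tI+\Pi)^{-1}(\chi_{t+1}-\widehat u_t)\rangle-\tfrac12\ln\det(I+\Pi/t).$$

The last two terms equal $\operatorname{tr}[\Pi(\chi_{t+1}\chi_{t+1}^\top-I)]/(2t)+O(t^{-3/2}\ln^2t)$. Summation by parts and (13) give

$$\ln\Lambda=\sum\ell_t(\widehat u_t)+o(1).\tag{18}$$

**Regularity after tilting.** After the tilt at time $t$, both $\operatorname{Cov}(u_t,u_{t+1})$ and $\operatorname{Cov}(u_{t+1})$ equal $\Pi/(t+1)$. Thus

$$\zeta_t=(u_t-m_t)-(u_{t+1}-\widehat u_{t+1})$$

is a centered Gaussian independent of $u_{t+1}$. Its covariance is $\Pi(tI+\Pi)^{-1}-\Pi/(t+1)=O(t^{-2})$. By the Markov property, later tilts preserve this backward transition. Under $\nu$, consequently,

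$$u_t-\widehat u_t=(u_T-\widehat u_T)+\sum_{t\le j<T}(m_j-\widehat u_j)+\sum_{t\le j<T}\zeta_j,$$

where the $\zeta_j$ and $u_T-\widehat u_T\sim N(0,\Pi/T)$ are independent.

We have $m_j-\widehat u_j=\Pi\chi_{j+1}/j+O(j^{-3/2}\ln^2j)$. By (13) and summation by parts, its sum over $[t,t')\subset[t,2t]$ is $O(\sqrt{t'-t}\,t^{-1}\ln^2t)$. Summing dyadically bounds its whole tail by $O(t^{-1/2}\ln^2t)$. The Gaussian parts of $u_t$ and $u_{t'}-u_t$ have standard deviations $O(t^{-1/2})$ and $O(\sqrt{t'-t}/t)$. Each inequality in (8) therefore fails with probability $O(e^{-c\ln^6t})$. A union bound gives $\nu(\text{regular})=1-o(1)$.

**Conclusion.** Let $Q^\circ$ be the sampler's joint law of tokens and drift. Equations (16)–(18) imply

$$\frac{Q^\circ(\sigma_{\le T},\text{ regular})}{P(\sigma_{\le T})}=e^{o(1)}\nu(\text{regular})=1+o(1)$$

for almost every path. By dominated convergence, $\sum_\sigma\min\{P(\sigma),Q^\circ(\sigma,\text{ regular})\}\to1$, uniformly in $T$. Both assertions of Lemma 4 follow. □

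## C FINITE CACHES AND THEIR BIT BUDGETS

An exact histogram uses $O(R)$ bits for every generator. From now on assume $\|J\|\le1/2$. Each cache below stores its first $t_0$ tokens and answers exactly until then. We choose $t_0$ large in terms of $\delta$, and then let $T\to\infty$.

To impose a small drift $\widetilde u\in\operatorname{range}J$, answer $A_{\sigma_t}(x^*+\mathcal A^+\widetilde u)$, where $\mathcal A^+$ is a linear right inverse of $\mathcal A$ on its range. If the argument is not a probability vector, use $x^*$. The resulting transition matrix is

$$p^*\big(1+\widetilde u+O(|\widetilde u|^2)\big).\tag{19}$$

### C.1 Deterministic caches

Store $t$, the previous token, and the $r$ coordinates of $JZ_t$ in a basis of its range. Round each increment to a multiple of $1/T$. This takes $(2r+1)\log_2T+O(1)$ bits and determines $\widehat u_t$ within $O(1/t)$.

On $\mathcal G_{t_0}$, equations (6) and (19) bound the next-token error by $O(t^{-1}\ln^6t)$. Its squares are summable, so Lemma 7 proves (2) for large $t_0$. If $J=0$, the drift is zero and neither counters nor a clock are needed after time $t_0$.

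### C.2 A coarse drift recursion

Let $N\in[R^{20},2R^{20})$ be a power of two, and put $\eta=R^{-22}$. List the integers $(N+i)2^m-N$, for $m\ge0$ and $0\le i<N$, that lie in $[t_0,2T]$ as $t_0<t_1<\cdots$. There are $O(R^{21})$ of them. Put $h_j=t_{j+1}-t_j$ and $\kappa_j=h_j/t_j$. Either $h_j=1$ or $\kappa_j\le2/N$. Also $\sum\kappa_j=O(R)$ and $\sum\kappa_j^2=O(1)$.

The cache draws $\widetilde U_0$ as the sampler draws $U_{t_0}$. During block $j$ it imposes the drift $\widetilde U_j/t_j$. At the end of the block it updates

$$\widetilde U_{j+1}=(I+\kappa_j\Pi)\widetilde U_j+\Xi_j,$$

with $\Xi_j$ specified below. It stores $\widetilde U_j/\sqrt{t_j}$ on a lattice of mesh $\eta$ in $\operatorname{range}J$, clipped at norm $R^4$. This costs $O(\ln R)$ bits.

Run the sampler of Lemma 4 with horizon $2T$, and put

$$\Xi_j^\circ=D(Z_{t_{j+1}}-Z_{t_j})+(\Pi-\Pi^2)^{1/2}\sum_{t_j<t\le t_{j+1}}g_t.$$

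Suppose that its drift is regular, that both recursions use the same initial draw, and that

$$|\Xi_j-\Xi_j^\circ|\le C\eta\sqrt{t_j}\quad\text{for all }j.\tag{20}$$

By (8), $U_{t_{j+1}}$ differs from $(I+\kappa_j\Pi)U_{t_j}+\Xi^\circ_j$ by $O(R^3\kappa_j^{3/2}\sqrt{t_j})$, and by zero if $h_j=1$. An error normalized by $\sqrt{t_j}$ grows by at most $(1+\kappa_j/2)/\sqrt{1+\kappa_j}\le1+\kappa_j^2$ per block. Hence clipping does not occur, and

$$\max_j|\widetilde U_j-U_{t_j}|/\sqrt{t_j}=O(R^4N^{-1/2}+R^{21}\eta)=O(1/R).$$

Suppose also that the grid time in use at each step $t$ is within $R^{-8}t$ of $t$. Then (8) gives

$$\sum_{t_0\le t\le T}|\widetilde u_t-u_t|^2=O(1/R).\tag{21}$$

The remainders in (19) add only $O(\sum_{t\ge t_0}t^{-2}\ln^{12}t)+O(1/R)$ to the sum of squared next-token errors. By Lemmas 4 and 7, it therefore suffices to ensure (20) and the clock bound with high probability under $Q^\circ$.

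### C.3 Self-adjoint positive feedback

Here $D=0$. Take $\Xi_j=\Xi_j^\circ$, which is a fresh Gaussian independent of the earlier draws. Store a grid time $\widehat t$. At each token, advance it from $t_j$ to $t_{j+1}$ with probability $1/h_j$, and update the drift when it advances. Stop it at the last grid point.

For the counter without this cap, $\widehat t-t$ is a martingale with conditional increment variance $h_j-1\le\widehat t/N$. Its variance at time $t$ is at most $t^2/N$. Doob's inequality on dyadic intervals gives

$$\mathbb P\big[\exists t\le T:\ |\widehat t-t|>R^{-8}t\big]=O(R^{17}/N)=o(1).$$

Outside this event the cap is not reached. In Lemma 7, take all Gaussians and clock coins as the external variable. Storing $j$ takes $O(\ln R)$ bits, which proves the first upper bound in (4).

### C.4 A secret schedule of counters

For general $J$, store an exact clock and the previous token. Write a singular value decomposition $J=\sum_is_iy_iz_i^\top$. Then

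$$\Pi=\sum_is_iy_iy_i^\top,\qquad D=\sum_is_iy_i(z_i-y_i)^\top.$$

Draw $k=\lceil8\|J\|_*\rceil$ independent indices with probabilities $s_i/\|J\|_*$. Let $\widehat D$ be the average of the corresponding matrices $\|J\|_*\,y_i(z_i-y_i)^\top$. Then $\mathbb E\widehat D=D$, and

$$\Psi:=\mathbb E(\widehat D-D)(\widehat D-D)^\top\preceq\frac{4\|J\|_*}{k}\Pi\preceq\frac\Pi2\preceq\Pi-\Pi^2.\tag{22}$$

Let $L\in[R^{400},2R^{400})$ be a power of two. If $h_j\le L^2$, store the block's transition counts in $O(\ln R)$ bits and take $\Xi_j=\Xi_j^\circ$. Otherwise divide the block into $L$ equal pieces, with $\chi$-sums $Y_1,\dots,Y_L$. Draw an independent $\widehat D_l$ at the start of each piece, and set

$$\Xi_j=\sum_l\widehat D_lY_l+N\big(0,h_j(\Pi-\Pi^2-\Psi)\big).$$

**Memory.** Within a piece, only $k$ indices and the $k$ sums $\langle z_i-y_i,Y_l\rangle$ are needed. Round their increments to multiples of $1/T$. Accumulate completed pieces, divided by $\sqrt{t_j}$, with mesh $\eta/L$ and range $LR^4$. There is no overflow on $\mathcal G_{t_0}$. By Lemma 4, the restriction of this event to the horizon has $Q^\circ$-probability close to one. Rounding contributes $O(\eta\sqrt{t_j})$ per block. The total memory is

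$$(2k+1)\log_2T+O(\ln R).$$

**Coupling.** Fix the tokens of a long block and write $h=h_j$. Before rounding, the Wasserstein-1 distance between $\Xi_j/\sqrt h$ and $\Xi^\circ_j/\sqrt h$ is at most

$$C\Big(h^{-3/2}\sum_l|Y_l|^3\Big)^{1/3}+C\Big\|h^{-1}\sum_lY_lY_l^\top-I\Big\|^{1/2}.\tag{23}$$

Indeed, smooth a 1-Lipschitz test function at scale $\gamma$. This costs $O(\gamma)$ and makes its third derivatives $O(\gamma^{-2})$. Replace the independent centered terms $(\widehat D_l-D)Y_l/\sqrt h$, one at a time, by Gaussians of equal covariance. Optimizing $\gamma$ gives the first term. The second compares their total covariance with $\Psi$, using $\|F^{1/2}-G^{1/2}\|\le\|F-G\|^{1/2}$ for positive semidefinite matrices.

Use an optimal coupling to realize $\Xi_j$ as a function of the block's tokens, its Gaussians $g_t$, and an extra uniform variable. When the cache drives generation, its drift is frozen during the block. The block's tokens are then independent of these random variables, so this realization has the correct law. The same observation applies to short blocks.

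**Failure probability.** First let the block's tokens follow $p^*$, independently of the Gaussians. The martingale property and geometric mixing give $\mathbb E|Y_l|^4=O((h/L)^2)$ and $\mathbb E[Y_lY_l^\top\mid\text{past}]=(h/L)I+O(1)$. Since $h>L^2$, the expectation of (23) is $O(L^{-1/6})$. The block violates (20) with probability $O(L^{-1/6}/\eta)$.

Under $Q^\circ$, given the past, the block's density relative to this reference law is a product of factors $1+\langle\chi_{t+1},u_t\rangle$, with oversized drifts replaced by zero. Its second moment is at most $(1+CR^6/t_j)^h\le2$. By Cauchy–Schwarz and a union bound, some block violates (20) with probability

$$O(R^{21}L^{-1/12}\eta^{-1/2})=o(1),$$

apart from the overflow event. This proves the randomized bound in Theorem 2.

## D COMPLETING THE LOWER BOUNDS

### D.1 Finding a matched window

**Lemma 8.** *Assume (2). Let $\sqrt T\le n_1<\dots<n_{m+1}\le T$, with $m\to\infty$. For some $j$ and some typical $n_j$-prefix, the conditional laws of $(n_j,n_{j+1}]$ under $P$ and $Q$ differ by $o(1)$ in total variation.*

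*Proof.* Put $\eta=P(\mathcal G_{n_1}^c)$. Call a prefix good if the conditional probability of $\mathcal G_{n_1}^c$ is at most $\sqrt\eta$. By Doob's inequality, the event $\mathcal E$ that all $n_j$-prefixes are good has $P$-probability $1-o(1)$. Thus

$$\sum_{\sigma\in\mathcal E}\sqrt{P(\sigma)Q(\sigma)}\ge\sum_{\sigma\in\mathcal E}\min\{P(\sigma),Q(\sigma)\}\ge1-\delta-o(1).$$

Let $1-\gamma$ be the largest conditional Hellinger affinity of a window following a good prefix. Summing backward over the windows bounds the left side by $(1-\gamma)^m$. Hence $\gamma=O(1/m)$. The maximizing window has total variation distance at most $\sqrt{2\gamma}$. □

Conditioning on the prefix changes only the distribution of $W_n$. The subsequent chain keeps its transition rule.

### D.2 Proof of Lemma 5

**Choosing a scale.** Fix an integer $K\ge3$. Consider the lengths $B=K^i$ between $\ln n$ and $n^{\alpha/2}$. There are $(\alpha/2+o(1))\ln n/\ln K$ of them. For a block $(t,t+B]\subset(n,2n]$, put $\ell=B/K$ and call $(t+\ell,t+B-\ell]$ its interior. The chain rule and the Markov property give

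$$\begin{aligned}I(W_t,W_{t+B};\sigma_{\rm int}\mid\sigma_{\le t+\ell})\le{}&I(W_t;\sigma_{(t+\ell,t+B]}\mid\sigma_{\le t+\ell})\\&+H(W_{t+B}\mid W_t)-H(W_{t+B}\mid W_{t+B-\ell}).\end{aligned}$$

For a fixed left endpoint, the first term sums over lengths to at most $s$. For a fixed right endpoint, the nonnegative entropy differences telescope to at most $s$. Average over positions and lengths, and then over positions modulo $B$. We obtain a partition into blocks of one length $B$, apart from two end fragments, on which the left side averages at most

$$I_0=\frac{(4+o(1))\,s\ln K}{\alpha\ln n}.\tag{24}$$

Choose a uniformly random block of this partition. Let $\mathcal C$ consist of its index and its two endpoint states. Let $Y$ and $Y^\circ$ be its total and interior $\chi$-sums, divided by $\sqrt B$.

On $\mathcal G_n$, each exact transition is within $O(n^{-\alpha})$ of $p^*$. The window is matched and $Bn^{-\alpha}\to0$. Hence the block's tokens, jointly with all earlier tokens, can be coupled to a continuation by $p^*$ with error $o(1)$. The martingale central limit theorem shows that $(Y^\circ,Y-Y^\circ)$ converges to independent centered Gaussians $(G_1,G_2)$, with covariances $(1-2/K)I$ and $(2/K)I$.

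The same limit for $Y^\circ$ holds, in probability, conditionally on the index and the tokens before the interior. For any finite rectangular partition $\phi$ of $\mathcal H$, these data therefore have mutual information $o(1)$ with $\phi(Y^\circ)$. The chain rule yields

$$I(\mathcal C;\phi(Y^\circ))\le I_0+o(1).\tag{25}$$

**Multiplying the blocks.** Let $\mathcal W$ contain $W_n$, $W_{2n}$, and all endpoint states. Given $\mathcal W$, the blocks are independent, and each block's law depends only on its endpoints. Let $F$ be the normalized sum in (9). Each block contributes $O(B/\sqrt n)=o(1)$ to $F$. A uniformly small real variable $V$ satisfies $|\mathbb Ee^{\mathrm iV}|\le\exp(-(1/2-o(1))\operatorname{Var}V)$. Consequently

$$\mathbb E\big|\mathbb E[e^{\mathrm iF}\mid\mathcal W]\big|\le\mathbb E\exp\Big(-\frac{1-o(1)}2\sum_{\rm blocks}\frac Bn\operatorname{Var}(\langle f,Y\rangle\mid\mathcal C)\Big).\tag{26}$$

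Here we omit the end fragments and the boundedly many blocks containing a jump of $f$. Their factors are at most one.

**Part (i).** If $s=o(\ln n)$, then (25) and Pinsker's inequality show that the conditional law of $Y^\circ$ given $\mathcal C$ converges weakly, in probability, to that of $G_1$. Let $K\to\infty$ sufficiently slowly. The conditional law of $Y$ then converges in the same sense to $N(0,I)$. Variance is lower semicontinuous, so

$$\mathbb E\big(|f|^2-\operatorname{Var}(\langle f,Y\rangle\mid\mathcal C)\big)_+\to0.$$

The sum in (26) is therefore at least $\int|f|^2-o(1)$ in probability. This proves (9).

**Part (ii).** Keep $K$ fixed, and take $f=z$ in the given subspace. The left side of (26) tends to one, so $\operatorname{Var}(\langle z,Y\rangle\mid\mathcal C)\to0$ in probability. Thus the projection of $Y$ onto the subspace is asymptotically a function of $\mathcal C$. Mutual information is lower semicontinuous under weak convergence. Taking finer partitions in (25), we obtain

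$$\liminf I_0\ge I\big(\operatorname{proj}(G_1+G_2);G_1\big)=\tfrac r2\ln(K/2).$$

Substitute (24) and let $K\to\infty$. □

### D.3 Negative or asymmetric feedback

Suppose that $J$ is not self-adjoint and positive semidefinite. There is a polygonal path $G$ in $\mathcal H$, ending at zero, with $\int\langle J\,dG,G\rangle>0$. If $\langle Jz,z\rangle<0$ for some $z$, take the segment from $z$ to zero. If $J\ne J^\top$, use a triangle $0\to z\to z'\to0$. Its integral is $(\langle Jz',z\rangle-\langle Jz,z'\rangle)/2$, which can be made positive.

Traverse this path on a short interval $[1,1+\eta]$, and set $G=0$ afterward. Define $g(u)=-uG'(u)$ and $f=g-J^\top G$. Integration by parts in (15) gives

$$\int_1^2\langle f,dX\rangle=\int_1^2\langle g,dB\rangle.$$

For small $\eta$,

$$\int|f|^2-\int|g|^2\ge2\int u\langle JG',G\rangle\,du>0.$$

Thus $\operatorname{Var}\int\langle f,dX\rangle<\int|f|^2$. Both sides are continuous in $f\in L^2$, so some step function also satisfies this strict inequality. By Appendix A.4, the corresponding characteristic function under $P$ violates (9) by a positive constant. The same holds under $Q$ on a matched window. Lemma 5(i) excludes $s=o(R)$ along any subsequence, and hence $S_{\rm rand}=\Omega(R)$.

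### D.4 Deterministic caches

Work in a matched window $(n,4n]$. Choose $u\in(1,2]$ so close to one that $u^J-I$ has rank $r=\operatorname{rank}J$. Fix $z'$, and put

$$z=(u^J-I)^\top z',\qquad F=\exp\big(\mathrm i\langle z',Z_{\lfloor2un\rfloor}-Z_{2n}\rangle/\sqrt n\big).$$

By (14), the increment in $F$ is the sum of a constant, $(u^J-I)(Z_{2n}-Z_n)$, a weighted sum of martingale increments after time $2n$, and $o(\sqrt n)$ in probability. Apply the martingale central limit theorem conditionally on $\sigma_{\le2n}$. It gives

$$\mathbb E_P[F\mid\sigma_{\le2n}]=\gamma_n\exp\big(\mathrm i\langle z,Z_{2n}-Z_n\rangle/\sqrt n\big)+o(1)$$

in probability, where $\gamma_n$ is nonrandom and $|\gamma_n|$ has a positive limit.

Since the window is matched, the same relation holds under $Q$. For a deterministic cache, $W_{2n}$ is determined by the tokens, so $\mathbb E_Q[F\mid\sigma_{\le2n}]$ is a function of $W_{2n}$. Lemma 5(ii) and $n\ge\sqrt T$ now give

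$$S_{\rm det}\ge(\alpha r/16-o(1))\log_2T.$$

This proves the deterministic lower bound in Theorem 1. Letting $\alpha\uparrow1/2$ proves the one in Theorem 2.

### D.5 An eigenvalue above one half

Suppose that $J=J^\top$ and $Jz=\lambda z$, with $|z|=1$ and $\lambda>1/2$. Put $n=\lfloor T/2\rfloor$ and $n_0=\lceil n^{1-c}\rceil$. Take $c<\alpha$ small enough that (14), started at $n_0$, applies through time $2n$. With $w_{j,t}=\prod_{j\le i<t}(1+\lambda/i)\asymp(t/j)^\lambda$,

$$\langle z,X_t\rangle=\sum_{n_0<j\le t}w_{j,t}\langle z,\xi_j\rangle.$$

Define a future statistic and its predictor by

$$F=\langle z,Z_{2n}-Z_n\rangle,\qquad \widehat F=\langle z,\bar z_{2n}-\bar z_n\rangle+(w_{n,2n}-1)\langle z,X_n\rangle.$$

Set $\widehat F=0$ if $|Z_{n_0}|>n_0^{1-\alpha}$. Then $\widehat F$ is a function of $\sigma_{\le n}$, and (14) shows that $(F-\widehat F)/\sqrt n$ is bounded in $P$-probability.

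**The predictor is widely spread.** Put $v=\sum_jw_{j,n}^2\asymp n(n/n_0)^{2\lambda-1}$. Then $\max_jw_{j,n}^2/v=O(1/n_0)$. After the first violation of $\mathcal G_{n_0}$, replace the variables $\langle z,\xi_j\rangle$ by independent fair signs. This changes $\widehat F$ with probability $o(1)$. By (14) and summation by parts, the modified martingale, divided by $\sqrt v$, has predictable variance $1+O(n^{c-\alpha})$. The sum of its increments' fourth moments is $O(1/n_0)$.

For martingale differences $\Delta_j$, the Kolmogorov distance from $\sum\Delta_j$ to $N(0,1)$ is at most

$$C\Big(\sum\mathbb E\Delta_j^4+\mathbb E\Big|\sum\mathbb E[\Delta_j^2\mid\mathcal F_{j-1}]-1\Big|^2\Big)^{1/5}$$

(Haeusler, 1988, Theorem 1). Apply this conditionally on the $n_0$-prefix. Since $w_{n,2n}\to2^\lambda>1$, there is $c'>0$ with the following property. Outside one event of probability $o(1)$, the predictor gives mass $O(n^{-c'})$ to every interval of length $O(\sqrt n)$.

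**Past and future must agree.** Fix $\eta<(1-\delta)/4$. Choose $L$ such that $P(|F-\widehat F|>L\sqrt n)\le\eta$ for large $n$. Partition the line into cells of length $L\sqrt n$. Call a cell heavy if $\widehat F$ lies in it with conditional $Q$-probability at least $\eta$, given some value of $W_n$. There are at most $e^s/\eta$ heavy cells.

Let $\mathcal E$ be the event that $|F-\widehat F|\le L\sqrt n$ and $\widehat F$ lies in no heavy cell. Under $Q$, the two statistics are independent given $W_n$, so $Q(\mathcal E)\le3\eta$. On the other hand,

$$P(\mathcal E)\ge1-\eta-o(1)-O(e^sn^{-c'}).$$

Condition (2) forces $e^s=\Omega(n^{c'})$. Thus $S_{\rm rand}=\Omega(R)$.

### D.6 The doubly logarithmic bound

Suppose that $J=J^\top$ has spectrum in $[0,1/2]$, and that $Jz=\lambda z$ with $|z|=1$ and $\lambda>0$. Let $m$ be the largest power of two at most $R^{1/3}$, and put $L=\lceil R^7\rceil$. Since $m\ln L=o(R)$, Lemma 8 provides a matched window $(n,nL^{2m}]$. Condition on its prefix. For $0\le i,j<m$, define

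$$\tau_j=nL^{2j},\qquad \ell_i=nL^{2i+1},\qquad F_{ij}=\cos\frac{\langle z,Z_{\tau_j+2\ell_i}-Z_{\tau_j+\ell_i}\rangle}{\sqrt{\ell_i}}.$$

If $i<j$, then on $\mathcal G_n$ the squared deviations from $p^*$ over the tested interval sum to $O(\ell_iR^6/\tau_j)=o(1)$. Lemma 7 and the central limit theorem give $\mathbb E_PF_{ij}=e^{-1/2}+o(1)$.

If $i\ge j$, the tested interval has endpoint ratio $2-o(1)$, and its starting prefix is typical with probability $1-o(1)$. By (15), the argument of the cosine is conditionally asymptotically Gaussian after centering, with variance

$$v_\lambda=\int_1^2(2/u)^{2\lambda}\,du>1.$$

Hence $\mathbb E_PF_{ij}\le e^{-v_\lambda/2}+o(1)$. Both estimates hold along every sequence of indices, so they are uniform. They also hold under $Q$, since the window is matched.

The cache has no free clock. Therefore $\mathbb E_QF_{ij}=\mathbb E_Qf_i(W_{\tau_j})$ for a function $|f_i|\le1$ that does not depend on $j$. Choose $j$ uniformly and reveal its binary digits, most significant first. Given the earlier digits, let $i$ be the largest index in the lower remaining half. The function $f_i$ separates the state distributions of the two halves by a positive constant. By Pinsker's inequality, each digit has conditional mutual information at least $c$ with $W_{\tau_j}$. The chain rule gives

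$$s\ge c\log_2m=\Omega(\ln R).$$

Together with Appendix C, this completes Theorems 1 and 2. □

## E NUCLEAR NORMS AND EXPLICIT GENERATORS

**Proof of Proposition 6.** Give vectors of sum zero the norm $(\sum_iy_i^2/x_i^*)^{1/2}$. Put $\psi(a,a')=\nabla_A\ln\pi(a'\mid a,A_a(x^*))$. Acting on the density $y/x^*$, the operator $\mathcal A$ has kernel

$$\frac{e^{k_i^\top q_a}\,\psi(a,a')^\top(v_i-A_a(x^*))}{\sum_jx_j^*e^{k_j^\top q_a}}.$$

The exponential is an inner product of feature vectors of norm at most $\sqrt e$. The next factor is the inner product of $(\psi,-\psi^\top A_a(x^*))$ and $(v_i,1)$, whose norms are at most $\sqrt2\theta$ and $\sqrt2$. The denominator is at least $1/e$. Thus $\mathcal A$ factors through two Hilbert–Schmidt operators, and $\|\mathcal A\|_*\le2e^2\theta$.

By (10), $\mathcal B^\top g=f_g$, and $|f_g|\le\|\widehat g\|_{L^2(x^*)}$. The operator $(p^*)^j-\mathbf 1x^{*\top}$ has norm at most $2\tau^j$ on $L^\infty$ and at most $2$ on $L^1(x^*)$. Interpolation bounds its $L^2(x^*)$ norm by $2\tau^{j/2}$. Summing gives $\|\mathcal B\|\le2/(1-\sqrt\tau)$, which proves the proposition. □

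**Proof of Corollary 3.** After the first token, keys are independent and uniform. Let $y_t(k)$ be the sum of the values seen with key $k$. Every exact answer has magnitude at most $e^2\|y_t\|_1/t$. The martingale strong law gives

$$\|y_t\|_1\le\frac{e^2}{300}\sum_{j<t}\frac{\|y_j\|_1}{j}+o(t).$$

Divide by $t$ and take the upper limit. This shows that $y_t/t\to0$, so $x^*$ and the rows of $p^*$ are uniform. Proposition 6, with $\theta=1/299$ and $\tau=0$, gives $\|J\|_*<1/8$. In particular the generator is stable.

For a perturbation $y$ of the token frequencies,

$$(\mathcal Ay)(a,a')=\frac{v_{a'}}{300}\cdot\frac{\sum_ke^{k^\top q_a}(y_{k,+}-y_{k,-})}{M_{d,b}^{-1}\sum_ke^{k^\top q_a}}.$$

The matrix $(e^{k^\top q})$ on distinct keys is nonsingular, because its features include all monomials. Thus $\mathcal A$ has rank $M_{d,b}$. Since $\mathcal B$ is onto, so does $J$. Apply Theorem 2. □

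**The examples in Section 5.** With zero keys, every answer is the running mean $A$ of the values. The next value's conditional mean is a contraction of $A$ that fixes zero. Its Lipschitz constant is $|2p-1|$ for the elephant walk and at most $|\theta|$ for the tied readout. The upper-limit argument above shows that $A\to0$, so $x^*$ and $p^*$ are uniform.

By (10), a bias $f$ changes the stationary mean value, to first order, by $\mathbb E[f(a,a')v_{a'}]$. For the tied readout,

$$(Jf)(a,a')=\theta\,v_{a'}^\top\,\mathbb E[fv].$$

This operator is self-adjoint. Its nonzero eigenvalues are $\theta$ times those of the value covariance, which lie in $(0,1]$. For the elephant walk the same formula holds with $\theta=2p-1$ and variance one. Theorem 1 gives the stated rates. □
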